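# ON REMOVING DEMICLOSEDNESS FROM ALGORITHMS WITH PRESCRIBED COEFFICIENTS FOR THE NEAREST COMMON SOLUTION OF MINIMIZATION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider algorithms that apply a mapping $T$ and proximal operators of a convex function $f$, and that form linear combinations with real coefficients fixed in advance. Memory is unlimited. We ask when such an algorithm can approximate the common solution nearest to a given point without a demiclosedness assumption. For $f=0$ on an infinite-dimensional Hilbert space and any $L>1$, we prove that none does so, even weakly, for all $L$-Lipschitzian quasi-nonexpansive mappings. The same holds for integral functionals on $L^2[0,1]$ whose integrand has more than one minimizer, such as the nonnegativity constraint. In particular, demiclosedness cannot be deleted from a theorem of Ezeora, Abass and Izuchukwu. In contrast, if $f$ is a nonconstant function of the norm, one such algorithm converges strongly for every Lipschitzian quasi-pseudocontractive mapping for which a common solution exists.

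*2020 Mathematics Subject Classification:* 47H09, 47J25, 47J26, 60G42

*Keywords and phrases:* Minimization problem; quasi-pseudocontractive mapping; demiclosedness; inertial algorithm; prescribed coefficients.

## 1. Introduction

Let $H$ be a real Hilbert space, and write $F(T)$ for the fixed point set of a mapping $T:H\to H$. We call $T$

(i) *$L$-Lipschitzian* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y\in H$;

(ii) *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in H$, $p\in F(T)$;

(iii) *quasi-pseudocontractive* if $F(T)\neq\emptyset$ and $\|Tx-p\|^2\le\|x-p\|^2+\|x-Tx\|^2$, or equivalently
$$\langle x-Tx,x-p\rangle\ge0,\qquad x\in H,\ p\in F(T).\tag{1}$$

We say that $I-T$ is *demiclosed at $0$* if $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $z\in F(T)$.

Throughout, $f:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and has a minimizer. We put
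$$\operatorname{Prox}_{\lambda f}(x)=\operatorname*{argmin}_{y\in H}\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\},\qquad \Theta=F(T)\cap\operatorname{argmin}f .$$
The problem is to approximate the point $P_\Theta u$ of $\Theta$ nearest to a given $u\in H$.

The proximal point algorithm and the method of alternating projections may converge only weakly, as shown by Güler [9] and Hundal [11]. Halpern's anchoring device [10] is a standard remedy. Ezeora, Abass and Izuchukwu combined it with an inertial step and obtained the following result.

**THEOREM 1.1** ([7, Theorem 3.2]). *Let $T$ be $L$-Lipschitzian and quasi-pseudocontractive, with $L\ge1$. Suppose that $I-T$ is demiclosed at $0$ and $\Theta\ne\emptyset$. For $x_0,x_1,u\in H$, define*
$$\begin{cases}u_n=\operatorname{Prox}_{\lambda_nf}(x_n+\theta_n(x_n-x_{n-1})),\\ w_n=\alpha_nu_n+(1-\alpha_n)\big((1-\xi_n)I+\xi_nT((1-\eta_n)I+\eta_nT)\big)u_n,\\ x_{n+1}=(1-\beta_n)w_n+\beta_nu,\end{cases}\tag{2}$$
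*where $\lambda_n>\lambda>0$, $0\le\theta_n\le\theta<1$, $\alpha_n,\beta_n\in(0,1)$, and*

(i) $\beta_n\to0$ *and* $\sum\beta_n=\infty$;

(ii) $0<a<\xi_n<\eta_n<b<1/(1+\sqrt{1+L^2})$ *for some constants $a,b$*;

(iii) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;

(iv) $\sum\theta_n\|x_n-x_{n-1}\|<\infty$.

*Then $x_n\to P_\Theta u$ strongly.*

An aim of [7] is to avoid the auxiliary convex sets onto which hybrid methods project. A demiclosedness condition is retained, as in other anchored methods for quasi-nonexpansive mappings [1, 8, 12].

Projection methods can do without it. Bauschke, Chen and Wang [3], in work related to [14], proved that the shrinking projection method converges to the nearest fixed point of every continuous quasi-nonexpansive mapping. They also exhibited such a mapping for which demiclosedness fails. These results do not say whether the hypothesis is needed in (2), or whether some more elaborate algorithm of the same kind could avoid it. We make "of the same kind" precise as follows.

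**DEFINITION 1.2.** An *expression* is obtained from the symbol $u$ by finitely many operations
$$(e,e')\mapsto se+te',\qquad e\mapsto Te,\qquad e\mapsto\operatorname{Prox}_{\lambda f}(e),$$
where $s,t\in\mathbb R$ and $\lambda>0$ are fixed numbers that may differ from one operation to the next. A *prescribed scheme* is any sequence $\{x_n\}$ of expressions. For a given $f$, its values are denoted by $x_n(u,T)$.

**DEFINITION 1.3.** A prescribed scheme is *universal for $(f,L)$* if $x_n(u,T)\rightharpoonup P_\Theta u$ for every $u\in H$ and every $L$-Lipschitzian quasi-nonexpansive $T$ with $\Theta\ne\emptyset$.

The coefficients may thus be tailored to $f$ and $L$, and they may be negative or unbounded. Algorithm (2), with preassigned parameters and $x_0=x_1=u$, is a prescribed scheme. So are its multistep, multi-inertial, averaged and restarted variants. Related models are the oblivious methods of [2] and the iterations on affine hulls of orbits in [5].

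The presence of both $T$ and $f$ in (2) suggests the following question: *for which $f$ does a universal scheme exist?*

We answer it for two families of functions, for every $L>1$.

- If $f(x)=\int_0^1\varphi(x(t))\,dt$ on $L^2[0,1]$, a universal scheme exists only in the trivial case where $\varphi$ has a single minimizer. In all other cases, a scheme that converges to $P_\Theta u$ under the demiclosedness assumption fails on some mapping with a unique fixed point.
- If $f(x)=\psi(\|x\|)$ and $\dim H=\infty$, a universal scheme exists exactly when $f$ is nonconstant.

Thus a ball constraint can make up for the absence of demiclosedness, while a nonnegativity constraint cannot. The reason is that pointwise proximal operators are unaffected by reweighting the inner product, whereas radial ones allow the scheme to recover that inner product. We are not aware of earlier results of either kind.

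## 2. Preliminaries

We first recall some properties of proximal operators.

**LEMMA 2.1** ([4, Chapters 12, 23 and 24]). *The mapping $\operatorname{Prox}_{\lambda f}$ is nonexpansive, its fixed points are the minimizers of $f$, and $\operatorname{Prox}_{\lambda f}(x)\to P_{\operatorname{argmin}f}\,x$ as $\lambda\to\infty$. If $f(x)=\int\varphi(x)\,d\mu$ on $L^2(\mu)$, where $\mu$ is a probability measure and $\varphi$ is proper, convex and lower semicontinuous on $\mathbb R$, then $\operatorname{Prox}_{\lambda f}(x)=\operatorname{Prox}_{\lambda\varphi}\circ\, x$.*

The next lemma is Minty's classical argument. It shows that $\Theta$ is closed and convex.

**LEMMA 2.2.** *Let $T$ be continuous and quasi-pseudocontractive, and put $G=I-T$. If $\langle Gy,z-y\rangle\le0$ for $y=z-Gz/i$, $i=1,2,\dots$, then $z\in F(T)$. Consequently $F(T)=\bigcap_{y\in H}\{z:\langle Gy,z-y\rangle\le0\}$.*

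*Proof.* We have $\langle G(z-Gz/i),Gz\rangle\le0$, and letting $i\to\infty$ gives $Gz=0$. The last assertion follows from this and (1). $\square$

Fix $\varepsilon\in(0,1)$. Let $\Omega=\{0,1\}^{\mathbb N}$ carry the product probability $\mu$ under which each coordinate $\omega_j$ equals $0$ with probability $\varepsilon$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by $\omega_{j+1},\omega_{j+2},\dots$. The corresponding conditional expectation $E_j$ averages over the first $j$ coordinates, and $E_0=I$.

**LEMMA 2.3** ([6, Chapter VII], with Kolmogorov's zero-one law).

(a) *For $g\in L^1(\mu)$, $E_jg\to\int g\,d\mu$ almost everywhere.*

(b) *For any finite measure $\nu$ on $\Omega$, any $g\in L^2(\nu)$ and any $N$,*
$$\Big\|\max_{j\le N}\big|E_\nu[g\mid\mathcal F_j]\big|\Big\|_{L^2(\nu)}\le2\|g\|_{L^2(\nu)}.$$

We use (b) after a standard change of measure.

**LEMMA 2.4.** *For $v,h\in L^2(\mu)$ and positive numbers $\delta_j$,*
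$$\Big\|v\,\max_{j\le N}\frac{E_j|vh|}{E_j[v^2]+\delta_j^2}\Big\|\le2\|h\|.$$

*Proof.* Let $d\nu=v^2d\mu$. Put $g=|h/v|$ where $v\ne0$, and $g=0$ elsewhere. Then $\|g\|_{L^2(\nu)}\le\|h\|$, and $E_\nu[g\mid\mathcal F_j]=E_j|vh|/E_j[v^2]$ holds $\nu$-almost everywhere. Apply Lemma 2.3(b). $\square$

## 3. Main results

Let $c(s)=\min\{\max\{s,0\},1\}$ and $s^+=\max\{s,0\}$. Given $\delta_j>0$ and $x\in L^2(\mu)$, define the functions
$$\ell_j(x)=\varepsilon^{-1}E_j[(1-\omega_j)x^2],\qquad d_j(x)=E_j[x^2]+\delta_j^2,\qquad \chi_j(x)=\omega_j\Big(1-\frac{\ell_j(x)}{d_j(x)}\Big)^+ .$$
Here $\ell_j(x)$ is the value of $E_{j-1}[x^2]$ when $\omega_j$ is set equal to $0$. For numbers $\gamma_j\in[0,1]$, put
$$Sx=c(x)\,\sup_{j\ge1}\gamma_j\chi_j(x).\tag{3}$$
All operations are pointwise on $\Omega$.

**LEMMA 3.1.** (a) *The mapping $S$ is $(1+4/\varepsilon)$-Lipschitzian, and $\|Sx\|\le(\sup_j\gamma_j)\|x\|$.*

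(b) *If $\delta_j\to0$ and $\gamma_j<1$ for every $j$, then $F(S)=\{0\}$.*

*Proof.* (a) The norm bound holds because $0\le\chi_j\le1$ and $0\le c(x)\le|x|$. For the Lipschitz bound, dominated convergence allows us to assume that $\gamma_j=0$ for $j>N$. Let $x_t=x+th$. Since $\ell_j/d_j$ is $\mathcal F_j$-measurable,
$$\frac d{dt}\frac{\ell_j(x_t)}{d_j(x_t)}=\frac2{d_j(x_t)}E_j\Big[\Big(\frac{1-\omega_j}\varepsilon-\frac{\ell_j(x_t)}{d_j(x_t)}\Big)x_th\Big].$$
Both terms in the inner parentheses lie in $[0,1/\varepsilon]$, so their difference has modulus at most $1/\varepsilon$. For almost every $\omega$, the function $t\mapsto(Sx_t)(\omega)$ is Lipschitzian on $[0,1]$. The product rule therefore gives
$$|S(x+h)-Sx|\le\int_0^1\Big(|h|+\frac2\varepsilon|x_t|\max_{j\le N}\frac{E_j|x_th|}{d_j(x_t)}\Big)dt .$$
Minkowski's inequality and Lemma 2.4 yield $\|S(x+h)-Sx\|\le(1+4/\varepsilon)\|h\|$.

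(b) Clearly $S0=0$. Let $x\ne0$. On $\{\omega_j=1\}$ we have
$$E_j[x^2]=\varepsilon\ell_j(x)+(1-\varepsilon)E_{j-1}[x^2].$$
By Lemma 2.3(a), $\omega_j(\ell_j(x)-\|x\|^2)\to0$ and $d_j(x)\to\|x\|^2>0$ almost everywhere. Hence $\chi_j(x)\to0$ almost everywhere. Each term of the supremum in (3) is less than $1$, so the supremum itself is less than $1$ almost everywhere. Thus $|Sx|<|x|$ almost everywhere on $\{x\neq0\}$, and $Sx\ne x$. $\square$

From now on, $1>\delta_1\ge\delta_2\ge\dots>0$ and $\delta_j\to0$. We reserve the letter $S$ for the mapping (3) with $\gamma_j=1-\delta_{j+1}$. Let $S_m$ be the mapping (3) with
$$\gamma_j=1-\delta_{j+1}\ \ (j<m),\qquad\gamma_m=1,\qquad\gamma_j=0\ \ (j>m).$$
It depends only on $\delta_1,\dots,\delta_m$.

Let $H_m$ be the finite-dimensional space of functions of $\omega_1,\dots,\omega_m$, with $H_0$ the constants. It is invariant under $S_m$. We write $x\in H_m$ as $(y,w)$, where $y,w\in H_{m-1}$ are obtained by setting $\omega_m=0$ and $\omega_m=1$, respectively. For $\rho\in(0,1)$, put
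$$\|(y,w)\|_\rho^2=(1-\rho)\|y\|^2+\rho\|w\|^2 .$$
The norm inherited from $L^2(\mu)$ corresponds to $\rho=1-\varepsilon$.

**LEMMA 3.2.** (a) *$\|Sx-S_mx\|\le\delta_{m+1}$ for all $x\in H_m$.*

(b) *The fixed points of $S_m$ in $H_m$ are the pairs $(0,v)$ with $0\le v\le1$.*

(c) *For $\rho=\min\{\delta_m^3/3,\,1-\varepsilon\}$, the restriction of $S_m$ to $H_m$ is quasi-nonexpansive and $(1+4/\varepsilon)$-Lipschitzian with respect to $\|\cdot\|_\rho$.*

*Proof.* (a) Write $\delta=\delta_{m+1}$. If $x\in H_m$ and $j>m$, then $\ell_j(x)=E_j[x^2]=\|x\|^2$, so $\chi_j(x)\le\delta^2/(\|x\|^2+\delta^2)$. The suprema defining $Sx$ and $S_mx$ therefore differ by at most
$$\max\Big\{\delta,\frac{\delta^2}{\|x\|^2+\delta^2}\Big\}.$$
Since $\|c(x)\|\le\min\{1,\|x\|\}$, the assertion follows.

(b) For $j<m$ we have $\chi_j(y,w)=(\chi_j(y),\chi_j(w))$. Also $\ell_m(y,w)=\|y\|^2$ and $d_m(y,w)\ge\delta_m^2$. Hence $S_m(y,w)=(Ry,Q(y,w))$, where
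$$Ry=c(y)\max_{j<m}(1-\delta_{j+1})\chi_j(y)$$
(with $R=0$ if $m=1$), and
$$\|Ry\|\le(1-\delta_m)\|y\|,\qquad 0\le c(w)-Q(y,w)\le\frac{\|y\|^2}{\delta_m^2}.\tag{4}$$
So $Ry=y$ only for $y=0$, and $Q(0,w)=c(w)$. This proves (b).

(c) With $t=\rho/(1-\varepsilon)\in(0,1]$, we have
$$\|(y,w)\|_\rho^2=(1-t)\|y\|^2+t\|(y,w)\|^2 .$$
Both $R$ and $S_m$ are $(1+4/\varepsilon)$-Lipschitzian by Lemma 3.1(a). This gives the Lipschitz bound for $\|\cdot\|_\rho$.

Now let $0\le v\le1$. The functions $Q=Q(y,w)$, $c(w)$ and $v$ take values in $[0,1]$, so (4) gives the pointwise bound
$$(Q-v)^2\le(c(w)-v)^2+2|Q-c(w)|\le(w-v)^2+\frac{2\|y\|^2}{\delta_m^2}.\tag{5}$$
Consequently
$$\|S_m(y,w)-(0,v)\|_\rho^2\le\|(y,w)-(0,v)\|_\rho^2-\Big((1-\rho)\delta_m-\frac{2\rho}{\delta_m^2}\Big)\|y\|^2 .$$
The last coefficient is nonnegative because $\rho\le\delta_m^3/3\le1/3$. $\square$

**THEOREM 3.3.** *Let $H=L^2[0,1]$ and $f(x)=\int_0^1\varphi(x(t))\,dt$, where $\varphi:\mathbb R\to(-\infty,\infty]$ is proper, convex and lower semicontinuous and has two minimizers $s_0<s_1$. Let $p$ and $u$ be the constant functions $s_0$ and $s_1$. Fix $L>1$ and $\varepsilon\in(0,1)$.*

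*Suppose that a prescribed scheme satisfies $x_n(u,T)\rightharpoonup P_\Theta u$ for every $L$-Lipschitzian quasi-nonexpansive $T$ with $\Theta\ne\emptyset$ whose range lies in a finite-dimensional subspace. Then there are an $L$-Lipschitzian quasi-nonexpansive mapping $T:H\to H$ with $F(T)=\Theta=\{p\}$ and indices $n_1<n_2<\cdots$ such that*
$$x_{n_m}(u,T)\rightharpoonup\varepsilon p+(1-\varepsilon)u,\qquad\|x_{n_m}(u,T)-u\|\to\sqrt\varepsilon\,\|p-u\|.\tag{6}$$
*In particular, no prescribed scheme is universal for $(f,L)$.*

*Proof.* The spaces $[0,1]$ and $(\Omega,\mu)$ are isomorphic modulo null sets, and such an isomorphism preserves the form of $f$. We may therefore work in $L^2(\mu)$. Put $\kappa=\min\{1,\varepsilon(L-1)/4\}$ and $\sigma x=p+(s_1-s_0)x$, and define
$$T=\sigma\circ\big((1-\kappa)I+\kappa S\big)\circ\sigma^{-1},\qquad T_m=\sigma\circ\big((1-\kappa)I+\kappa S_m\big)\circ\sigma^{-1}.$$
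The numbers $\delta_j$ will be chosen in Step 3. For any choice, Lemma 3.1 shows that $T$ is quasi-nonexpansive, that $F(T)=\Theta=\{p\}$, and that $T$ has Lipschitz constant at most $1+4\kappa/\varepsilon\le L$.

By Lemma 2.1, every proximal operator of $f$ leaves $H_m$ invariant. Hence every expression evaluated at $(u,T_m)$ lies in $H_m$.

**Step 1.** We show that, for each $m$,
$$\lim_{n\to\infty}x_n(u,T_m)=z_m:=p+\omega_m(u-p).\tag{7}$$
Take $\rho$ from Lemma 3.2(c). On $(H_m,\|\cdot\|_\rho)$, the mapping $T_m$ is $L$-Lipschitzian and quasi-nonexpansive. Its fixed points there are the pairs $(s_0,v)$ with $s_0\le v\le s_1$. The one nearest to $u=(s_1,s_1)$ is $z_m=(s_0,s_1)$.

The norm $\|\cdot\|_\rho$ is the $L^2$ norm for certain positive probability weights $\pi_r$, $r\in\{0,1\}^m$. Since $\mu$ has no atoms, $\Omega$ has a measurable partition $\{B_r\}$ with $\mu(B_r)=\pi_r$. Define
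$$Jx=\sum_r x(r)\mathbf 1_{B_r},\qquad x\in H_m.$$
Then $J$ is a linear isometry from $(H_m,\|\cdot\|_\rho)$ into $H$. It fixes $u$, and by Lemma 2.1 it commutes with every $\operatorname{Prox}_{\lambda f}$.

Let $\Pi$ be the orthogonal projection onto $JH_m$, and put $\widetilde T=JT_mJ^{-1}\Pi$. This mapping has range in $JH_m$, and its fixed points are the images under $J$ of those just described. It is $L$-Lipschitzian and quasi-nonexpansive in the given norm of $H$. Its fixed points take values in $[s_0,s_1]$, so they all minimize $f$. The hypothesis on the scheme now gives $x_n(u,\widetilde T)\rightharpoonup Jz_m$.

Induction on the construction of an expression $e$ shows that $e(u,\widetilde T)=Je(u,T_m)$. Since $H_m$ is finite-dimensional, (7) follows.

**Step 2.** There are constants $K_n$, independent of $m$ and of $\{\delta_j\}$, such that
$$\|x_n(u,T)-x_n(u,T_m)\|\le K_n\delta_{m+1}.\tag{8}$$
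We prove such a bound for every expression, by induction. It is trivial for $u$. It is preserved by linear combinations and by the nonexpansive proximal operators. It is also preserved by an application of the mapping, since for $x\in H$ and $x'\in H_m$, Lemma 3.2(a) gives
$$\|Tx-T_mx'\|\le L\|x-x'\|+(s_1-s_0)\delta_{m+1}.$$

**Step 3.** We choose the parameters by a gliding hump argument. Set $\delta_1=1/2$ and $n_0=0$. Suppose that $\delta_1,\dots,\delta_m$ and $n_{m-1}$ have been chosen, so that $T_m$ is determined. By (7), there is $n_m>n_{m-1}$ with
$$\|x_{n_m}(u,T_m)-z_m\|\le1/m .$$
Then choose $0<\delta_{m+1}\le\delta_m/2$ with $K_{n_m}\delta_{m+1}\le1/m$.

For the resulting $T$, (8) gives $\|x_{n_m}(u,T)-z_m\|\le2/m$. The functions $\omega_m-(1-\varepsilon)$ are orthogonal and bounded, so they tend weakly to $0$. Therefore $z_m\rightharpoonup\varepsilon p+(1-\varepsilon)u$. Moreover $\|z_m-u\|=\sqrt\varepsilon\,\|p-u\|$. This proves (6).

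Finally, a universal scheme would satisfy the hypothesis of the theorem, and (6) would contradict its universality. $\square$

The situation is different for a function of the norm. Step 1 of the next proof is a penalized form of the shrinking projection argument [3, 14], with separating half-spaces of the kind used in [13]. Steps 2 and 3 show that it can be carried out with prescribed coefficients.

**THEOREM 3.4.** *Let $H$ be a real Hilbert space, and let $f(x)=\psi(\|x\|)$ be proper, convex, lower semicontinuous and nonconstant. There is a prescribed scheme such that $x_n(u,T)\to P_\Theta u$ strongly for every $u\in H$ and every Lipschitzian quasi-pseudocontractive $T$ with $\Theta\ne\emptyset$. The scheme does not depend on the Lipschitz constant.*

*Proof.* The set $C=\operatorname{argmin}f$ is a closed ball centered at $0$, of finite radius $r_0$. If $r_0=0$, take $x_n=0$. Assume that $r_0>0$.

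**Step 1.** Put $G=I-T$. Define $z_k$ recursively as the minimizer over $C$ of
$$g_k(x)=\frac12\|x-u\|^2+\frac k2\sum_{1\le i,j<k}\big(\langle Gy_{ij},x-y_{ij}\rangle^+\big)^2,\qquad y_{ij}=z_j-\frac1iGz_j .$$
We claim that $z_k\to P_\Theta u$.

By (1), the sum vanishes on $\Theta$. Hence $g_k(z_k)\le\frac12d^2$, where $d=\operatorname{dist}(u,\Theta)$. The functions $g_k$ increase with $k$ and are $1$-strongly convex. For $l>k$, therefore,
$$g_l(z_l)\ge g_k(z_l)\ge g_k(z_k)+\tfrac12\|z_l-z_k\|^2 .$$
So $\{z_k\}$ is a Cauchy sequence. Its limit $z$ lies in $C$ and satisfies $\|z-u\|\le d$.

For $k>\max\{i,j\}$ we have $k(\langle Gy_{ij},z_k-y_{ij}\rangle^+)^2\le d^2$. Letting $k\to\infty$ gives $\langle Gy_{ij},z-y_{ij}\rangle\le0$ for all $i,j$. Letting $j\to\infty$ and applying Lemma 2.2, we obtain $z\in F(T)$. Thus $z=P_\Theta u$.

**Step 2.** Fix $M\in\mathbb N$. Let $\mathcal D_M$ be the set of pairs $(u,T)$ such that $\|u\|\le M$ and $T$ is $M$-Lipschitzian and quasi-pseudocontractive with $\Theta\ne\emptyset$. For these pairs, $\|Tx\|\le r_0+M(\|x\|+r_0)$. Every expression therefore defines a bounded function $\mathcal D_M\to H$.

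Let $\mathcal E$ be the closure of these functions in the supremum norm. It is a linear space, and if $a\in\mathcal E$, then $Ta$ and $\operatorname{Prox}_{\lambda f}(a)$ belong to $\mathcal E$. We show that
$$\langle a,a'\rangle^+v\in\mathcal E\qquad\text{for all }a,a',v\in\mathcal E.\tag{9}$$

The mappings $\operatorname{Prox}_{\lambda f}$ are radial and nonexpansive. Their pointwise convergence to $P_C$ as $\lambda\to\infty$ is consequently uniform on bounded sets. Hence $P_Ca\in\mathcal E$. By scaling, $P_ra\in\mathcal E$ for every $r\ge0$, where $P_r$ is the projection onto the ball of radius $r$ centered at $0$.

If $N\ge\sup_{\mathcal D_M}\|a\|$ and $q\in\{2,4\}$, direct integration gives
$$\int_0^Nr^{q-1}P_ra\,dr=\Big(\frac{N^q}q-\frac{\|a\|^q}{q(q+1)}\Big)a .$$
Since $\|P_ra-P_{r'}a\|\le|r-r'|$, the Riemann sums converge uniformly on $\mathcal D_M$. Thus $\|a\|^2a$ and $\|a\|^4a$ belong to $\mathcal E$.

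It follows that $t\mapsto\|a+tv\|^q(a+tv)$ is a polynomial with values in $\mathcal E$. By interpolation, its coefficients lie in $\mathcal E$. The coefficients of $t$ for $q=2$ and $q=4$ are
$$D_av=\|a\|^2v+2\langle a,v\rangle a,\qquad D'_av=\|a\|^4v+4\|a\|^2\langle a,v\rangle a .$$
Since $D_aD_av=\|a\|^4v+8\|a\|^2\langle a,v\rangle a$, we obtain
$$\|a\|^4v=2D'_av-D_aD_av\in\mathcal E .$$

The bounded functions $\phi:\mathcal D_M\to\mathbb R$ with $\phi\,\mathcal E\subset\mathcal E$ form a uniformly closed algebra containing the constants. By the Weierstrass theorem, this algebra is closed under composition with continuous real functions. It contains $\|a\|^4$ for every $a\in\mathcal E$. It therefore contains $\|a\|^2$, then $\langle a,a'\rangle$ by polarization, and finally $\langle a,a'\rangle^+$. This proves (9).

**Step 3.** We show by induction that $z_k\in\mathcal E$. Suppose that this holds for all smaller indices. Then $y_{ij},Gy_{ij}\in\mathcal E$ for $i,j<k$. By (9),
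$$\nabla g_k(a)=a-u+k\sum_{i,j<k}\langle Gy_{ij},a-y_{ij}\rangle^+Gy_{ij}\in\mathcal E\qquad(a\in\mathcal E).$$
The number $\Lambda=2+k\sum_{i,j<k}\sup_{\mathcal D_M}\|Gy_{ij}\|^2$ is a Lipschitz constant of $\nabla g_k$ for all pairs in $\mathcal D_M$. As $g_k$ is $1$-strongly convex, the mapping $x\mapsto P_C(x-\Lambda^{-1}\nabla g_k(x))$ is a contraction with constant $1-\Lambda^{-1}$ and fixed point $z_k$. Its iterates starting at $0$ belong to $\mathcal E$. Since $\|z_k\|\le r_0$, they converge to $z_k$ uniformly on $\mathcal D_M$. Hence $z_k\in\mathcal E$.

For each $n$, take $M=k=n$ and choose an expression $x_n$ with $\|x_n-z_n\|\le1/n$ on $\mathcal D_n$. Every pair $(u,T)$ in the statement belongs to $\mathcal D_n$ for all large $n$. By Step 1, $x_n(u,T)\to P_\Theta u$. $\square$

**REMARK 3.5.** We comment on the scope of the two theorems.

(i) The condition $L>1$ in Theorem 3.3 is sharp. For nonexpansive mappings demiclosedness is automatic [4, Chapter 4], so Theorem 1.1 provides a universal scheme for $(f,1)$.

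(ii) The restriction to prescribed coefficients is essential. For quasi-nonexpansive Lipschitzian $T$ with $\Theta\ne\emptyset$, the method of [3, Theorem 2.3] applied to $\frac12(T+\operatorname{Prox}_f)$ converges to $P_\Theta u$.

(iii) The mapping in Theorem 3.3 must depend on the scheme. For a fixed such $T$, let $Y$ be the closure of the linear space of all values $e(u,T)$. Then $T(Y)\subset Y$ and $\|TP_Yp-p\|\le\|P_Yp-p\|$. Hence $P_Yp$ is a fixed point, so $p\in Y$ and some scheme converges to $p$.

(iv) For $\varphi=0$ one may take $s_1=0$, that is, $u=0$. Theorem 3.3 therefore also covers schemes for the fixed point of minimum norm.

(v) We do not settle whether, for $f=0$, a prescribed scheme can always converge to *some* fixed point that need not be the nearest one. Theorem 3.4 is an existence result, with no claim of efficiency.

The next corollary treats algorithm (2). It includes the usual adaptive rule for enforcing condition (iv).

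**COROLLARY 3.6.** *Let $H,f,p,u,L,\varepsilon$ be as in Theorem 3.3, and let $x_0=x_1=u$. Fix $\theta,\lambda_n,\alpha_n,\beta_n,\xi_n,\eta_n$ as in Theorem 1.1. Suppose that either $\{\theta_n\}\subset[0,\theta]$ is a fixed summable sequence, or*
$$\theta_n=\min\{\theta,\ \tau_n/\|x_n-x_{n-1}\|\},$$
*where $\tau_n>0$, $\sum\tau_n<\infty$, and $\theta_n=\theta$ when $x_n=x_{n-1}$. Then the sequence (2) satisfies (6) for some $L$-Lipschitzian quasi-nonexpansive $T$ with $F(T)=\Theta=\{p\}$.*

*Proof.* In the first case, (2) is a prescribed scheme. Let $T$ be quasi-nonexpansive and $z\in\Theta$. The numbers $M_n=\max_{j\le n}\|x_j-z\|$ satisfy $M_{n+1}\le(1+2\theta_n)M_n$. So $\{x_n\}$ is bounded and (iv) holds. If $T$ is also Lipschitzian with finite-dimensional range, then $I-T$ is demiclosed at $0$. Thus Theorem 1.1 supplies the hypothesis of Theorem 3.3.

In the second case it suffices to verify (7) and (8). The term $\theta_n(x_n-x_{n-1})$ is the projection of $\theta(x_n-x_{n-1})$ onto the ball of radius $\tau_n$ centered at $0$. This projection is nonexpansive and leaves $H_m$ invariant, so the proof of (8) is unchanged.

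For (7), run the algorithm with $T_m$ and record the resulting numbers $\theta_n$. Then $\{Jx_n\}$ is the sequence (2) for $\widetilde T$ with these numbers. It satisfies (iv), because $J$ is bounded on $H_m$ and $\theta_n\|x_n-x_{n-1}\|\le\tau_n$. Theorem 1.1 gives $Jx_n\to Jz_m$, which is (7). $\square$

**COROLLARY 3.7.** *If $f$ is invariant under translations by an infinite-dimensional closed subspace $N\subset H$, then no prescribed scheme is universal for $(f,L)$ when $L>1$.*

*Proof.* After passing to a subspace, we may identify $N$ with $L^2[0,1]$. Let $\Pi$ be the orthogonal projection onto $N$. Then $\Pi\operatorname{Prox}_{\lambda f}=\Pi$, and $\operatorname{argmin}f=N+C'$ for a nonempty closed convex set $C'\subset N^\perp$.

Given an $L$-Lipschitzian quasi-nonexpansive $T_0:N\to N$, put $T=T_0\Pi+(I-\Pi)$. This mapping is $L$-Lipschitzian and quasi-nonexpansive, and $\Theta=F(T_0)+C'$. For $u\in N$ we have $\Pi P_\Theta u=P_{F(T_0)}u$. Moreover, $\Pi x_n(u,T)$ is the value of the same expression at $(u,T_0)$ for the zero function on $N$. A universal scheme for $(f,L)$ would thus be universal for $(0,L)$ on $L^2[0,1]$, contrary to Theorem 3.3. $\square$

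**COROLLARY 3.8.** *Let $L>1$.*

(a) *For $f(x)=\int_0^1\varphi(x(t))\,dt$ on $L^2[0,1]$, with $\varphi$ proper, convex, lower semicontinuous and attaining its minimum, a universal scheme exists if and only if $\varphi$ has exactly one minimizer.*

(b) *For $f(x)=\psi(\|x\|)$ on an infinite-dimensional Hilbert space, a universal scheme exists if and only if $f$ is nonconstant.*

*Proof.* If $\varphi$ has exactly one minimizer, so does $f$, and $x_n=\operatorname{Prox}_{nf}(u)$ is universal by Lemma 2.1. The other assertions follow from Theorems 3.3 and 3.4 and Corollary 3.7. $\square$

## 4. Application

### Linear inverse problems with a fixed point constraint

Let $A:H\to H'$ be a bounded linear operator between real Hilbert spaces, let $b\in A(H)$, and let $C\subset H$ be closed and convex. As in [7, Section 4], consider
$$\Gamma=\{x\in C\cap F(T):Ax=b\}.$$
We now allow expressions to use the Landweber mapping $Wx=x-A^*(Ax-b)$ as well.

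**COROLLARY 4.1.** (a) *Let $C$ be a closed ball centered at $0$. There is one prescribed scheme in $T$, $W$ and $P_C$ that converges strongly to $P_\Gamma u$ for all $u,A,b$ and all Lipschitzian quasi-pseudocontractive $T$ with $\Gamma\ne\emptyset$.*

(b) *Let $C=H$ and $L>1$, and fix $A,b$ with $\dim\ker A=\infty$. No prescribed scheme in $T$, $W$ and the proximal operators of $\frac12\|A\cdot-b\|^2$ converges weakly to $P_\Gamma u$ for all $u$ and all $L$-Lipschitzian quasi-nonexpansive $T$ with $\Gamma\neq\emptyset$.*

*Proof.* (a) Put $T'=\frac12(T+W)$. For $p\in F(T)$ with $Ap=b$,
$$2\langle x-T'x,x-p\rangle=\langle x-Tx,x-p\rangle+\|Ax-b\|^2 ,$$
and both terms on the right are nonnegative. If $T'x=x$, it follows that $Ax=b$, hence $Wx=x$ and $Tx=x$. So $F(T')=F(T)\cap A^{-1}(b)$, and $T'$ is Lipschitzian and quasi-pseudocontractive. Apply Theorem 3.4 to $T'$ and the indicator function of $C$.

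(b) Repeat the proof of Corollary 3.7 with $N\subset\ker A$, noting that $\Pi W=\Pi$. $\square$

## 5. An example

The first stage of the construction shows how the change of norm works. Take $\varepsilon=1/2$ and $\delta_1=1/10$. Then $H_1=\mathbb R^2$, $\|(y,w)\|^2=(y^2+w^2)/2$, and
$$S_1(y,w)=\Big(0,\ \Big(1-\frac{2y^2}{y^2+w^2+1/50}\Big)^+c(w)\Big),\qquad F(S_1|_{H_1})=\{0\}\times[0,1].$$

This mapping is not quasi-nonexpansive for the given norm. Indeed $S_1(\frac12,\frac12)=(0,\frac1{52})$, so the squared distance to the fixed point $(0,1)$ increases from $0.25$ to $\frac12(\frac{51}{52})^2\approx0.481$.

By (5), however, $S_1$ is quasi-nonexpansive for the norm $(200y^2+w^2)^{1/2}$. It is also $9$-Lipschitzian for that norm, by the proof of Lemma 3.2(c). When $f=0$ and $\theta_n=0$, the formulas (2) make no reference to a norm. With parameters admissible for $L=9$, Theorem 1.1 therefore forces the iterates anchored at $(1,1)$ to converge to $(0,1)$.

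For $0<\delta_2<1$, the mapping $(1-\delta_2)S_1$ is quasi-nonexpansive for the given norm and has only the fixed point $(0,0)$. If $\delta_2$ is small enough, its iterates nevertheless pass close to $(0,1)$. Theorem 3.3 repeats this excursion along each coordinate $\omega_m$, and Lemma 3.1 keeps the Lipschitz constant bounded throughout.

## REFERENCES

[1] K. Aoyama, *Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space*, arXiv:1709.08901.

[2] Y. Arjevani, O. Shamir, *On the iteration complexity of oblivious first-order optimization algorithms*, Proc. Mach. Learn. Res., **48** (2016), 908–916.

[3] H. H. Bauschke, J. Chen, X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, J. Nonlinear Convex Anal., **15** (2014), 129–135; arXiv:1211.1639.

[4] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

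[5] P. L. Combettes, L. E. Glaudin, *Quasinonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods*, SIAM J. Optim., **27** (2017), 2356–2380.

[6] J. L. Doob, *Stochastic Processes*, Wiley, New York, 1953.

[7] J. N. Ezeora, H. A. Abass, C. Izuchukwu, *Strong convergence of an inertial-type algorithm to a common solution of minimization and fixed point problems*, Mat. Vesnik, **71** (2019), 338–350.

[8] J. Garcia Falset, E. Llorens-Fuster, G. Marino, A. Rugiano, *On strong convergence of Halpern's method for quasi-nonexpansive mappings in Hilbert spaces*, Math. Model. Anal., **21** (2016), 63–82.

[9] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., **29** (1991), 403–419.

[10] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

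[11] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57** (2004), 35–61.

[12] P.-E. Maingé, *The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces*, Comput. Math. Appl., **59** (2010), 74–79.

[13] M. V. Solodov, B. F. Svaiter, *A new projection method for variational inequality problems*, SIAM J. Control Optim., **37** (1999), 765–776.

[14] W. Takahashi, Y. Takeuchi, R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341** (2008), 276–286.
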